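# The best signing of a matrix: bounds on the smallest signed Hoffman constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The chi measure of a full column rank matrix $A$ is known to be the largest Hoffman constant obtainable by flipping the signs of rows of $A$. We study the smallest one, for matrices with at most $m$ rows, all of unit length, and spectral norm at most $\kappa$. Bang's lemma bounds it by $\kappa\sqrt m$. We show that for each fixed $\kappa$ the exponent $1/2$ can be lowered, but that no smaller exponent works for all $\kappa$. Specifically, there are absolute constants $c,C>0$ such that for $C\le\kappa\le\sqrt m$ some such matrix has Hoffman constant at least $c\kappa m^{1/2-C/\kappa}$ under every signing. In particular, no bound in terms of the spectral norm alone is possible.

## 1 Introduction

We prove upper and lower bounds on how well conditioned a system of linear inequalities can be made by choosing the direction of each inequality. Conditioning is measured by the Hoffman constant $H(\cdot)$ [7] and by Renegar's distance to ill-posedness $\mathcal R(\cdot)$ [17]. Section 2 gives the definitions.

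The Hoffman constant bounds the distance to the solution set of $Ax\le b$ in terms of the residual, and it governs the convergence of projection methods [11]. The chi measure $\chi(A)$ bounds the solutions of weighted least-squares problems and underlies the algorithm of Vavasis and Ye [20]. Peña, Vera, and Zuluaga [15] proved that if $A$ has full column rank, then $\chi(A)$ is the maximum of $H(\hat A)$ over all *signings* $\hat A$ of $A$, that is, over all matrices obtained by negating some rows. Related comparisons appear in [18, 19]. We ask about the other end of this range: *how large can the minimum of $H(\hat A)$ be?*

To fix the scale, let the $m$ rows of $A$ be unit vectors. The maximum is then unbounded already for $m=2$. The minimum is at most $\|A\|\sqrt m$ by Bang's lemma [4], and several results suggest that the factor $\sqrt m$ should be unnecessary. For each fixed $b$, the weighted form of Bang's lemma gives a signing for which $\hat Ax\le b$ has a solution of norm at most $\|A\|\|b\|$. By the solution of the Kadison–Singer problem [12], the rows split into blocks whose number and condition numbers are bounded in terms of $\|A\|$. The recent solution of the Komlós problem [6, 9] also produces signings with dimension-free guarantees.

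Our main result (Theorem 1) shows that a power of $m$ is nevertheless necessary. For every $\delta>0$ there are arbitrarily large matrices with unit rows and bounded norm all of whose signings have Hoffman constant at least $m^{1/2-\delta}$. The theorem also shows that $\delta$ cannot be zero: under any fixed bound on the norm, some signing improves on Bang's bound by a power of $m$. When the norm is allowed to be as large as $\ln m$, Bang's bound is sharp up to a constant factor.

The closest earlier results are the plank theorems of Bang [4], Ball [3], and Nazarov [14], and the zone theorem of Jiang and Polyanskii [8]. They produce one point far from given hyperplanes, which amounts to treating one right-hand side. The Hoffman constant requires one signing to serve all right-hand sides. For matrices with unit rows and bounded norm, we know of no earlier general upper bound below the order $\sqrt m$ and no earlier lower bound that grows with $m$.

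## 2 Definition of $H(\cdot)$, $\mathcal R(\cdot)$, and $\underline\chi(\cdot)$

Norms without a subscript are Euclidean or spectral, and $[m]=\{1,\dots,m\}$. The rows of $A\in\mathbb R^{m\times n}$ are $a_1^{\mathsf T},\dots,a_m^{\mathsf T}$.

The *Hoffman constant* $H(A)$ is the least number such that
$$\operatorname{dist}(u,\{x:Ax\le b\})\le H(A)\,\|(Au-b)_+\|$$
for all $u$ and all $b$ for which $Ax\le b$ is feasible. If $Ax>0$ is feasible, the *distance to ill-posedness* $\mathcal R(A)$ is the infimum of $\|E\|$ over the matrices $E$ for which $(A+E)x>0$ is infeasible.

As in [15], let $\mathbb S(A)=\{\operatorname{Diag}(s)A:s\in\{-1,1\}^m\}$, and let $\mathbb D(A)$ consist of those $\hat A\in\mathbb S(A)$ for which $\hat Ax>0$ is feasible. In analogy with the identity $\chi(A)=\max_{\hat A\in\mathbb S(A)}H(\hat A)$, define
$$\underline\chi(A):=\min_{\hat A\in\mathbb S(A)}H(\hat A).$$

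Let $A_J$ be the submatrix with rows indexed by $J$, and let $\mathcal J(A)$ be the collection of nonempty $J\subseteq[m]$ for which $A_Jx>0$ is feasible. We use the following known characterization; see [15, 16].

**Proposition 1.** *If $A\ne0$ then*
$$H(A)=\max_{J\in\mathcal J(A)}\ \max\{\|v\|:v\in\mathbb R^J_+,\ \|A_J^{\mathsf T}v\|=1\}.\tag{1}$$
*If $Ax>0$ is feasible, then $J=[m]$ attains the maximum and $H(A)=1/\mathcal R(A)$.*

In particular $H(A_J)\le H(A)$. Hence for $J\in\mathcal J(A)$ and $b\in\mathbb R^J$,
$$A_Jx\ge b\ \text{ has a solution with }\ \|x\|\le H(A)\|b\|.\tag{2}$$

The bound that follows from Bang's lemma is our benchmark.

**Proposition 2.** *If $A\in\mathbb R^{m\times n}$ has unit rows, then $H(\hat A)\le\|A\|\sqrt m$ for some $\hat A\in\mathbb D(A)$.*

*Proof.* Let $s\in\{-1,1\}^m$ maximize the norm of $x=A^{\mathsf T}s$, and put $\hat A=\operatorname{Diag}(s)A$. The inequality $\|x-2s_ia_i\|\le\|x\|$ gives $s_ia_i^{\mathsf T}x\ge1$. Thus every $v\ge0$ satisfies $\|v\|\le\|v\|_1\le x^{\mathsf T}\hat A^{\mathsf T}v\le\|A\|\sqrt m\,\|\hat A^{\mathsf T}v\|$. Now apply (1). □

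## 3 Bounds on $\underline\chi(\cdot)$

**Theorem 1.**

(a) *For every $\kappa\ge1$ there are $\Lambda=\Lambda(\kappa)$ and $\epsilon=\epsilon(\kappa)\in(0,1/2)$ with the following property. If $A\in\mathbb R^{m\times n}$ has full column rank, unit rows, and $\|A\|\le\kappa$, then some $\hat A\in\mathbb D(A)$ satisfies*
$$H(\hat A)=\frac1{\mathcal R(\hat A)}\le\Lambda\,m^{1/2-\epsilon}.$$

(b) *There are absolute constants $c,C>0$ with the following property. If $C\le\kappa\le\sqrt m$, then there is a full column rank matrix $A$ with at most $m$ rows, all of unit length, and with all singular values in $[c\kappa,\kappa]$, such that every $\hat A\in\mathbb S(A)$ satisfies*
$$H(\hat A)\ge c\,\kappa\,m^{1/2-C/\kappa}.$$

Let $h(m,\kappa)$ be the supremum of $\underline\chi(A)$ over the full column rank matrices with at most $m$ rows, all of unit length, and $\|A\|\le\kappa$. Theorem 1 and Proposition 2 give
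$$c\,\kappa\,m^{1/2-C/\kappa}\le h(m,\kappa)\le\min\{\kappa\sqrt m,\ \Lambda(\kappa)\,m^{1/2-\epsilon(\kappa)}\}\qquad(C\le\kappa\le\sqrt m).\tag{3}$$
In particular, $h(m,\kappa)=\Theta(\kappa\sqrt m)$ for $\max\{C,\ln m\}\le\kappa\le\sqrt m$. The same bounds hold if $\underline\chi(A)$ is replaced by $\min_{\hat A\in\mathbb D(A)}1/\mathcal R(\hat A)$.

The theorem also has a geometric form. A subspace $W\subseteq\mathbb R^m$ that contains no coordinate vector $e_i$ meets some closed orthant $O$ only at the origin. To quantify this, let
$$\operatorname{gap}(O,W)=\min\{\operatorname{dist}(v,W):v\in O,\ \|v\|=1\}.$$
When it is positive, this is the reciprocal of the Grassmann condition number [2].

**Corollary 1.** *Let $\kappa\ge1$. If $\operatorname{dist}(e_i,W)\ge1/\kappa$ for all $i\in[m]$, then some orthant has $\operatorname{gap}(O,W)\ge(\kappa\Lambda)^{-1}m^{-1/2+\epsilon}$. If $C\le\kappa\le\sqrt m$, then there is such a subspace $W$ with $\operatorname{gap}(O,W)\le(c\kappa)^{-2}m^{-1/2+C/\kappa}$ for every orthant.*

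*Proof.* Let the columns of $U$ be an orthonormal basis of $W^\perp$. Write $U=\operatorname{Diag}(d)A$ with $d_i=\operatorname{dist}(e_i,W)$. Then $A$ has unit rows, $\|A\|\le\kappa$, and $\operatorname{dist}(v,W)=\|A^{\mathsf T}\operatorname{Diag}(d)v\|$. The first claim follows from Theorem 1(a) and (1).

For the second claim, take $A$ from Theorem 1(b) and $W=\ker A^{\mathsf T}$. Then $c\kappa\operatorname{dist}(v,W)\le\|A^{\mathsf T}v\|\le\kappa\operatorname{dist}(v,W)$, and the claim follows from (1). If $A$ has fewer than $m$ rows, pad $W$ with zero coordinates. □

Each part of Theorem 1 uses one result from the literature. The first comes from Karingula and Lovett's simplification [9] of the proof of the Komlós conjecture by Guo, Fang, and Lu [6]. Part (i) below is [9, Lemma 1.4], and part (ii) is the construction in [9, Section 4]. Write $\Delta(P,v)$ for the total variation distance between a distribution $P$ and its translate by $v$.

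**Proposition 3.** *Let $v_1,\dots,v_p\in\mathbb R^d$.*

(i) *If $P$ is finitely supported, has mean zero, and satisfies $\Delta(P,v_i)\le1/3$ for all $i$, then $\frac16\sum_is_iv_i$ lies in the convex hull of the support of $P$ for some $s\in\{-1,1\}^p$.*

(ii) *If the $v_i$ are rational and $\|v_i\|\le1$, then some finitely supported distribution $P$ on $[-6,6]^d$ with independent symmetric coordinates satisfies $\Delta(P,v_i)\le1/\sqrt{12}$ for all $i$.*

The second is the existence of bipartite Ramanujan multigraphs of all sizes and degrees [13], combined with the expander mixing lemma.

**Proposition 4.** *For all $N\ge2$ and $d\ge3$ there are permutations $\pi_1,\dots,\pi_d$ of $[N]$ such that, for all $X,Y\subseteq[N]$, the number $e(X,Y)$ of pairs $(g,j)$ with $g\in X$ and $\pi_j(g)\in Y$ satisfies*
$$\Big|e(X,Y)-\frac{d|X||Y|}N\Big|\le2\sqrt{d|X||Y|}.\tag{4}$$
*In particular, $e(X,Y)=0$ implies $|X||Y|\le4N^2/d$.*

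## 4 Proof of the upper bound

We take the signs from a point $x$ that has distance at least one from each hyperplane $a_i^\perp$ and has small inner products with a prescribed family of test vectors. The test vectors are solutions of subsystems that can be described with few bits.

Call a finite family of pairs $(w,\lambda)\in\mathbb R^d\times\mathbb R_+$ *admissible* if $\sum e^{-\lambda^2/2}\le1/100$. The first lemma is a routine variant of the main theorem of [9].

**Lemma 1.** *Given $v_1,\dots,v_p\in\mathbb R^d$ of norm at most one and an admissible family, some signed sum $y=\sum_is_iv_i$ satisfies $\|y\|_\infty\le36$ and $|w^{\mathsf T}y|\le36\lambda\|w\|$ for all $(w,\lambda)$ in the family.*

*Proof.* There are finitely many signings and the conditions are closed, so we may assume that the $v_i$ are rational. Take $P$ from Proposition 3(ii). Let $K$ be the symmetric convex set of those $z\in[-6,6]^d$ with $|w^{\mathsf T}z|\le6\lambda\|w\|$ for all $(w,\lambda)$. Hoeffding's inequality gives $P(K)\ge1-1/50$. The distribution $Q$ obtained by conditioning $P$ on $K$ has mean zero, and $\Delta(Q,v_i)\le1/\sqrt{12}+2/50<1/3$. Apply Proposition 3(i) to $Q$. □

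For the rest of this section, $A$ has unit rows, $\|A\|\le\kappa$, and
$$r=\lceil2^{18}\kappa^2\rceil,\qquad\Lambda=(2^{11}\kappa)^r,\qquad\theta=(64\kappa\Lambda)^{-2},\qquad\epsilon=\theta/8.$$

**Lemma 2.** *For every admissible family in $\mathbb R^n$ there is $x\in\mathbb R^n$ with $\|x\|\le\Lambda\sqrt m$ such that $|a_i^{\mathsf T}x|\ge1$ for all $i$, and $|w^{\mathsf T}x|\le\Lambda\lambda\|w\|$ for all $(w,\lambda)$ in the family.*

*Proof.* We start with a standard partition argument (cf. [5]). Partition $[m]$ into possibly empty classes $I_1,\dots,I_r$ so as to minimize the sum of $(a_i^{\mathsf T}a_j)^2$ over pairs of distinct indices in a common class. Moving one index cannot lower this sum, so
$$\sum_{j\in I_t\setminus\{i\}}(a_j^{\mathsf T}a_i)^2\le\frac{\|Aa_i\|^2}r\le\frac{\kappa^2}r\qquad(i\in I_t).$$
For $i\in I_t$, let $g_i\in\mathbb R^{I_t}$ have entries $a_j^{\mathsf T}a_i$ for $j\ne i$ and entry $0$ at $i$. Then
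$$v_i=\tfrac1{\sqrt3}\big(a_i,\ \kappa^{-1}Aa_i,\ \kappa^{-1}\sqrt r\,g_i\big)$$
has norm at most one.

Put $\beta_t=16(2^{11}\kappa)^{r-t}$ and $x_0=0$. For $t=1,\dots,r$, let $I_t'=\{i\in I_t:|a_i^{\mathsf T}x_{t-1}|<\beta_t/4\}$. Apply Lemma 1 to the vectors $v_i$ with $i\in I_t'$ and the pairs $((w,0,0),\lambda)$. Since $36\sqrt3<64$, we obtain signs for which $z_t=\sum_{i\in I_t'}s_ia_i$ satisfies
$$|w^{\mathsf T}z_t|\le64\lambda\|w\|,\qquad\|Az_t\|_\infty\le64\kappa,\qquad\Big\|\sum_{i\in I_t'}s_ig_i\Big\|_\infty\le\frac18.$$
Set $x_t=x_{t-1}+\beta_tz_t$.

The third bound gives $|a_i^{\mathsf T}z_t|\ge7/8$ on $I_t'$ and $|a_i^{\mathsf T}z_t|\le1/8$ on $I_t\setminus I_t'$. In both cases $|a_i^{\mathsf T}x_t|\ge\beta_t/8$. The later steps change this inner product by at most $64\kappa\sum_{t'>t}\beta_{t'}\le\beta_t/16$. Hence $x=x_r$ satisfies $|a_i^{\mathsf T}x|\ge1$ for all $i$.

Finally, $|w^{\mathsf T}x|\le128\beta_1\lambda\|w\|$. Also $\|x\|\le\kappa\beta_1\sqrt m$, because $x$ is a combination of the rows with coefficients bounded by $\beta_1$. The lemma follows since $\Lambda=128\kappa\beta_1$. □

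*Proof of Theorem 1(a).* If $m<(4\Lambda/\theta)^2$, then $m\le\theta^{-4}$ and $m^\epsilon\le\theta^{-\theta/2}\le2$, so Proposition 2 suffices. Assume therefore that $m\ge(4\Lambda/\theta)^2$.

*Step 1: the test vectors.* Fix $i,\ell\in[m]$ and $s\in\{-1,1\}^m$, and put $\tau=\ell\theta/4$. For $J\ni i$, let $w(J)$ be the least-norm solution of
$$s_ja_j^{\mathsf T}w\ge\tau\delta_{ij}-(1-\theta)\qquad(j\in J),\tag{5}$$
or $0$ if there is no solution. Here $\delta_{ij}$ is the Kronecker delta. Order $[m]\setminus J$ by decreasing $|a_j^{\mathsf T}w(J)|$, breaking ties by index. An *extension* of $J$ adds a nonempty initial segment of this order. Call $J$ *reachable* if it arises from $\{i\}$ by zero or more extensions.

If $J$ is reachable and $|J|=k$, then $w(J)$ is determined by $i$, $\ell$, the sizes of the intermediate sets, and the $k$ signs $s_j$, $j\in J$, listed in order of entry. (This way of counting is in the spirit of Kleitman and Winston [10].) So as $i,\ell,s$ vary, the reachable sets of size $k$ yield at most $m^24^k$ vectors. Pair each of them with
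$$\lambda_k=\sqrt{14k+4\ln m}.$$
The resulting family is admissible because $\sum_{k\ge1}(4e^{-7})^k<1/100$.

Take $x$ from Lemma 2. From now on $s=\operatorname{sign}(Ax)$ and $B=\operatorname{Diag}(s)A\in\mathbb D(A)$. The system (5) is always feasible for these signs, and
$$\|u\|_1\le x^{\mathsf T}B^{\mathsf T}u\le\Lambda\sqrt m\,\|B^{\mathsf T}u\|\qquad(u\ge0).\tag{6}$$

**Claim.** *Every $u\ge0$ satisfies $\|u\|_\infty\le(\Lambda m^{1/4})^\theta\,\|B^{\mathsf T}u\|^\theta\,\|u\|_1^{1-\theta}$.*

The claim implies the theorem. Indeed, if $u\ge0$ and $\|B^{\mathsf T}u\|=1$, then by (6)
$$\|u\|^2\le\|u\|_\infty\|u\|_1\le(\Lambda m^{1/4})^\theta(\Lambda m^{1/2})^{2-\theta}=\Lambda^2m^{1-2\epsilon},$$
and Proposition 1 applies.

To prove the claim, fix $i$. Let $v$ maximize the scale-invariant function
$$F(u)=\frac{u_i}{\|B^{\mathsf T}u\|^\theta\,\|u\|_1^{1-\theta}}$$
over nonzero $u\ge0$, normalized so that $\|v\|_1=1$. Put $\rho=\|B^{\mathsf T}v\|\le1$. Since $F(v)\le\rho^{-\theta}$, it suffices to prove that $1/\rho\le\Lambda m^{1/4}$.

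From $F(v)\ge F(e_i)=1$ and (6) we get $v_i\ge\rho^\theta\ge\rho\ge1/(\Lambda\sqrt m)$. Hence $\ell=\lfloor4/(\theta v_i)\rfloor$ lies in $[m]$, and $\tau=\ell\theta/4$ satisfies
$$1-\theta/4\le\tau v_i\le1.\tag{7}$$
We use these values of $i,\ell,s$ in (5).

*Step 2: a small reachable set with a large solution.* Put $\mu=\rho^2/(\kappa^2\theta)$. Suppose that $J\ni i$ and that $w=w(J)$ has norm at most $\theta/(2\rho)$. Let $\alpha_j=(a_j^{\mathsf T}w)^2$. For $j\notin J$ we have $s_ja_j^{\mathsf T}w\ge-\frac12-\frac12\alpha_j\ge-(1-\theta)-\frac12\alpha_j$. Together with (5) this gives
$$\frac\theta2\ge v^{\mathsf T}Bw\ge\tau v_i-(1-\theta)-\frac12\sum_{j\notin J}v_j\alpha_j.$$
By (7), $\sum_{j\notin J}v_j\alpha_j\ge\theta/2$. On the other hand, $\mu\sum_j\alpha_j\le\mu\kappa^2\|w\|^2\le\theta/4$. Hence $\sum_{j\notin J}(v_j-\mu)\alpha_j>0$.

The $\alpha_j$ are nonnegative and nonincreasing in our order on $[m]\setminus J$. Summation by parts therefore yields an initial segment $I$ with $\sum_{j\in I}v_j>\mu|I|$.

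Start from $\{i\}$ and extend by such segments for as long as $\|w(J)\|\le\theta/(2\rho)$. Since $\|v\|_1=1$, we end at a reachable set $J$ with
$$|J|\le1+\frac{\kappa^2\theta}{\rho^2}\qquad\text{and}\qquad\|w(J)\|>\frac\theta{2\rho}.\tag{8}$$

*Step 3: an upper bound on that solution.* Let $w=w(J)$. The optimality conditions for the least-norm solution of (5) give a nonzero $u\ge0$ with
$$w=B^{\mathsf T}u,\qquad\|w\|^2=\tau u_i-(1-\theta)\|u\|_1.$$
By (7), the inequality $F(u)\le F(v)$, and the weighted arithmetic–geometric mean inequality,
$$\tau u_i\le\frac{u_i}{v_i}\le\Big(\frac{\|w\|}\rho\Big)^\theta\|u\|_1^{1-\theta}\le\frac{\theta\|w\|}{4\rho}+(1-\theta)\,4^{\theta/(1-\theta)}\|u\|_1\le\frac{\|w\|^2}2+(1+2\theta)\|u\|_1.$$
The last step uses (8) and $4^t\le1+3t$ for $t\in[0,1]$. Since $w$ is a test vector, (6) and Lemma 2 now give
$$\|w\|^2\le6\theta\|u\|_1\le6\theta\,x^{\mathsf T}w\le6\theta\Lambda\lambda_{|J|}\|w\|.$$
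Combining this with (8), we obtain
$$\rho^{-2}\le144\Lambda^2\big(14+4\ln m+14\kappa^2\theta\rho^{-2}\big)\le144\Lambda^2(14+4\ln m)+\tfrac12\rho^{-2}.$$
Our assumption on $m$ implies $m\ge2^{50}$, so $\rho^{-2}\le288\Lambda^2(14+4\ln m)\le\Lambda^2\sqrt m$. This proves the claim. □

## 5 Proof of the lower bound

The basic observation is that the signs of $y+y'$ and $y-y'$ determine which of $|y|$ and $|y'|$ is larger. This alone rules out a dimension-free bound.

**Example 1.** Take the complete rooted tree of depth $L$ in which every inner vertex has $d=2^L$ children, and put $\eta=\sqrt{2/d}$. For each vertex $p$ with parent $p'$, take the two rows $(x_p\pm\eta x_{p'})/\sqrt{1+\eta^2}$. The resulting matrix has $m\le2^{L^2+2}$ rows, orthogonal columns, and $\|A\|\le\sqrt6$.

If a signing gives opposite signs to the two rows of some pair, their sum has norm at most $2\eta$, and (1) gives $H(\hat A)\ge2^{L/2-1}$. Otherwise $\hat A\in\mathbb D(A)$, and $\hat Ax\ge0$ implies $|x_p|\ge\eta|x_{p'}|$. So the sum of squares at least doubles from each level to the next. Applying (2) to the indicator vector of the two rows of one child of the root again gives $H(\hat A)\ge2^{L/2-1}$. Thus $\underline\chi(A)\ge2^{L/2-1}$.

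To get a power of $m$, we place such comparisons on the edges of expanders. However the edges are directed, a large value spreads quickly from most vertices. Between consecutive expanders we insert linear identities, which hold under every signing and let a large value avoid the exceptional vertices. This second use of expanders resembles the distance amplification of Alon, Bruck, Naor, Naor, and Roth [1].

Let $G(N,k)$ be the multigraph on $[N]$ with one edge $\{g,\pi_j(g)\}$ for each pair $(g,j)$, where the permutations come from Proposition 4 with $d=k^2$. Loops are allowed. A vertex set $Z$ spans exactly $e(Z,Z)$ edges.

**Lemma 3.** *Direct the edges of $G(N,k)$ arbitrarily. For every $X\subseteq[N]$ and integer $\nu\ge0$ there is $X'\subseteq X$ with $|X\setminus X'|\le8\nu N/k$ such that every $Y\subseteq X'$ reaches at least $\min\{2^\nu|Y|,N/k\}$ vertices of $X$ by directed paths, possibly of length zero.*

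*Proof.* Let $X^0=X$. Let $X^{j+1}$ consist of the vertices of $X^j$ that send at least $6k$ edges into $X^j$. The set $Z=X^j\setminus X^{j+1}$ spans at most $6k|Z|$ edges, so (4) gives $|Z|\le8N/k$.

For $Y\subseteq X^{j+1}$, let $Y^+$ consist of $Y$ and its out-neighbors in $X^j$. This set spans at least $6k|Y|$ edges. If $|Y^+|\le N/k$, then by (4) it spans at most $3k|Y^+|$ edges. Hence $|Y^+|\ge\min\{2|Y|,N/k\}$. Take $X'=X^\nu$ and iterate. □

*Proof of Theorem 1(b).* Put $q=2^{64}$ and $\gamma=2^{-36}$. Let $k\ge2^{16}$ and $T\ge1$ be integers, let $N_1$ be a positive multiple of $16$, and put $N_t=q^{t-1}N_1$. Assume that
$$N_T\le2^{kT/128}.\tag{9}$$
These parameters are chosen in Step 5.

*Step 1: the matrix.* Define layers $V_0=[N_1]$ and $V_t=V_{t-1}\times\{-1,1\}^{64}$ for $t\in[T]$, so that $|V_{t-1}|=N_t$. The vector $x$ of variables consists of blocks $\xi_0\in\mathbb R^{V_0}$ and $\xi_t\in\mathbb R^{V_{t-1}}$ for $t\in[T]$. Let $\pi_{t,1},\dots,\pi_{t,64}$ be permutations of $V_{t-1}$ from Proposition 4 with $d=64$. Attach a linear form in $x$ to each vertex by
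$$y_p=\xi_{0,p}\quad(p\in V_0),\qquad y_{(g,\sigma)}=\xi_{t,g}+\gamma\sum_{j=1}^{64}\sigma_j\,y_{\pi_{t,j}(g)}\quad((g,\sigma)\in V_t).\tag{10}$$
Let $E_t=\sum_{p\in V_t}y_p(x)^2$. The cross terms cancel when we sum over $\sigma$, so $E_t=q\|\xi_t\|^2+\frac14E_{t-1}$. Therefore
$$\|x\|^2\le\sum_{t=0}^TE_t\le2q\|x\|^2.\tag{11}$$

For $t\ge1$ the layer $V_t$ is the union of $q$ *sheets* $V_{t-1}\times\{\sigma\}$. Put a copy of $G(N_t,k)$ on each sheet. Split $V_0$ into pairs. The matrix $A$ has two types of rows:

1. For each pair $p,p'$ in $V_0$, the forms $\cos(\pi j/k^2)\,y_p+\sin(\pi j/k^2)\,y_{p'}$ with $0\le j<k^2$.
2. For each edge $\{p,p'\}$ that is not a loop, the forms $y_p+y_{p'}$ and $y_p-y_{p'}$, scaled to unit length.

There are at most $5k^2qN_T$ rows.

The rows of type 1 contribute $k^2E_0/2$ to $\|Ax\|^2$. Before scaling, a row of type 2 has squared length in $[2,4q]$: two of its coefficients are $\pm1$, and (11) gives the upper bound. By (4), each vertex of a sheet has at most $k^2/16+2k\le k^2/2$ loops, so it lies on between $k^2$ and $2k^2$ other edges. Using (11) again, we get
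$$2^{-33}k\|x\|\le\|Ax\|\le2^{33}k\|x\|.\tag{12}$$

*Step 2: a signing directs the edges.* Let $B\in\mathbb S(A)$. For a pair in $V_0$, consider the $2k^2$ unit vectors $u_j$ at angles $\pi j/k^2$ in its coordinate plane. The rows of type 1 in $B$ include exactly one vector from each antipodal pair. So for some $j$ they include $u_j$ and $-u_{j+1}$. *Mark* these two rows. Their sum has norm at most $\pi/k^2$.

The marked rows of all pairs together are linearly independent. Hence their indices lie in a maximal set $J\in\mathcal J(B)$. Let $\mathcal C=\{x:B_Jx>0\}$. By maximality, every row of $B$ outside $J$ is nonpositive on the open set $\mathcal C$, and therefore negative on it. Thus every row of $A$ has a constant nonzero sign on $\mathcal C$.

It follows that $y_{p'}^2-y_p^2$ has a constant nonzero sign on $\mathcal C$ for each edge $\{p,p'\}$ that is not a loop. Direct the edge from $p$ to $p'$ when this sign is positive. The closure of $\mathcal C$ is $\{x:B_Jx\ge0\}$, so
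$$B_Jx\ge0\ \Longrightarrow\ |y_p(x)|\text{ is nondecreasing along directed paths.}\tag{13}$$

*Step 3: removing exceptional vertices.* Working downward from $t=T$, we define sets $X_t\subseteq V_t$ with $|V_t\setminus X_t|\le|V_t|/8$. Fix $x^0\in\mathcal C$. To obtain $X_T$, remove from each sheet of $V_T$ the $N_T/8$ vertices with the largest values of $|y_p(x^0)|$, breaking ties arbitrarily.

Given $X_t$ with $t\ge1$, apply Lemma 3 in each sheet with $\nu=\lfloor k/64\rfloor$. Let $X_t'$ be the union of the resulting sets, so that $|V_t\setminus X_t'|\le|V_t|/4$. Call $g\in V_{t-1}$ *rich* if $(g,\sigma)\in X_t'$ for more than half of all $\sigma$. At least $N_t/2$ elements are rich. Put
$$X_{t-1}=\{\pi_{t,j}(g):g\text{ rich},\ j\in[64]\}.$$
The last assertion of Proposition 4, with $d=64$, gives $|V_{t-1}\setminus X_{t-1}|\le N_t/8$, as required.

*Step 4: propagating a large value.* Some pair of $V_0$ lies entirely in $X_0$. Let $b\in\mathbb R^J$ be the indicator vector of its two marked rows. By (2) there is $x$ with
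$$B_Jx\ge b,\qquad\|x\|\le\sqrt2\,H(B).$$
Adding the two marked inequalities shows that some member $p$ of the pair has $|y_p(x)|\ge\sqrt2k^2/\pi\ge k^2/3$. Put $Y_0=\{p\}$.

For $t=1,\dots,T$ we construct a set $Y_t\subseteq X_t$, contained in one sheet, on which $|y_p(x)|\ge\gamma^tk^2/3$. Each $p\in Y_{t-1}$ equals $\pi_{t,j}(g)$ for some rich $g$ and some $j$. By richness, $X_t'$ contains two vertices $(g,\sigma)$ and $(g,\sigma')$ such that $\sigma$ and $\sigma'$ differ exactly in position $j$. By (10) their forms differ by $\pm2\gamma y_p$. So one of these forms has absolute value at least $\gamma^tk^2/3$ at $x$.

Each $g$ is used by at most $64$ vertices $p$, and there are $q$ sheets. Hence some sheet contains at least $2^{-70}|Y_{t-1}|$ of the vertices just found. Let $Y_t$ be the set of vertices of $X_t$ that they reach. The bound on $|y_p(x)|$ holds on $Y_t$ by (13), and Lemma 3 gives
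$$|Y_t|\ge\min\{2^{\nu-70}|Y_{t-1}|,\ N_t/k\}.$$
Since $2^{\nu-70}\ge2^{k/128}\ge q$, induction yields $|Y_t|\ge\min\{2^{kt/128},N_t/k\}$. By (9), $|Y_T|\ge N_T/k$.

By Proposition 4 with $d=k^2$, at most $4N_T/k\le N_T/16$ vertices in the sheet of $Y_T$ have no neighbor in $Y_T$. So at least $N_T/16$ vertices of this sheet lie outside $X_T$ and have a neighbor in $Y_T$. By the definition of $X_T$, the corresponding edges are directed away from $Y_T$. Now (11) and (13) give
$$4q\,H(B)^2\ge2q\|x\|^2\ge E_T\ge\frac{N_T}{16}\cdot\frac{\gamma^{2T}k^4}9,$$
and so
$$H(B)\ge2^{-37}\gamma^Tk^2\sqrt{N_T}.\tag{14}$$

*Step 5: the parameters.* Let $C=2^{56}$ and $C\le\kappa\le\sqrt m$. Take
$$k=\lfloor2^{-40}\kappa\rfloor,\qquad T=\Big\lceil\frac{128\log_2m}k\Big\rceil,\qquad N_1=16\Big\lfloor\frac m{80k^2q^T}\Big\rfloor.$$
We first check that $N_1>0$. If $T=1$, then $80k^2q\le80\cdot2^{-16}m\le m$. If $T\ge2$, then $k<128\log_2m$ and $T\le256(\log_2m)/k$. In that case $q^T\le m^{1/4}$, and $80k^2\le\sqrt m$ because $m\ge2^{112}$.

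It follows that
$$\frac m{10qk^2}\le N_T\le\frac m{5qk^2}.$$
So $A$ has at most $m$ rows, and (9) holds because $N_T\le m\le2^{kT/128}$. Moreover $k\ge2^{-41}\kappa$ and $\gamma^T\ge\gamma\,m^{-4608/k}\ge\gamma\,m^{-C/\kappa}$. The theorem now follows from (12) and (14), with $c=2^{-148}$. □

## 6 Conclusion

For matrices with unit rows and norm at most $\kappa$, the worst signed Hoffman constant is in general unbounded, while the best one obeys (3). In terms of the exponent
$$\alpha(\kappa)=\limsup_{m\to\infty}\frac{\ln h(m,\kappa)}{\ln m},$$
we proved that $\alpha(\kappa)<1/2$ for every $\kappa\ge1$ and that $\alpha(\kappa)\to1/2$ as $\kappa\to\infty$.

Two questions remain open. The first is the rate of convergence: for large $\kappa$ our proofs give only
$$e^{-O(\kappa^2\ln\kappa)}\le\tfrac12-\alpha(\kappa)\le O(1/\kappa).$$
The second concerns small norms. The constant $C$ in Theorem 1(b) is very large, and we have not tried to optimize it. Example 1 shows that $h(m,\sqrt6)$ is already unbounded in $m$, but we do not know whether $h(m,\kappa)$ stays bounded for some $\kappa>1$.

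## References

[1] N. Alon, J. Bruck, J. Naor, M. Naor, and R. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Trans. Inform. Theory*, 38(2):509–516, 1992.

[2] D. Amelunxen and P. Bürgisser. A coordinate-free condition number for convex programming. *SIAM J. Optim.*, 22(3):1029–1041, 2012.

[3] K. Ball. The plank problem for symmetric bodies. *Invent. Math.*, 104:535–543, 1991.

[4] T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 2:990–993, 1951.

[5] K. Berman, H. Halpern, V. Kaftal, and G. Weiss. Matrix norm inequalities and the relative Dixmier property. *Integral Equations Operator Theory*, 11:28–48, 1988.

[6] S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. *arXiv:2609.11189*, 2026.

[7] A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49(4):263–265, 1952.

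[8] Z. Jiang and A. Polyanskii. Proof of László Fejes Tóth's zone conjecture. *Geom. Funct. Anal.*, 27:1367–1377, 2017.

[9] S. R. Karingula and S. Lovett. An elementary proof of the Komlós conjecture. *arXiv:2609.20979*, 2026.

[10] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 41:167–172, 1982.

[11] D. Leventhal and A. Lewis. Randomized methods for linear constraints: Convergence rates and conditioning. *Math. Oper. Res.*, 35:641–654, 2010.

[12] A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182:327–350, 2015.

[13] A. Marcus, D. Spielman, and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.*, 47(6):2488–2509, 2018.

[14] F. Nazarov. The Bang solution of the coefficient problem. *St. Petersburg Math. J.*, 9(2):407–419, 1998.

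[15] J. Peña, J. Vera, and L. Zuluaga. Equivalences among the chi measure, Hoffman constant, and Renegar's distance to ill-posedness. *arXiv:1905.06366*, 2019. Revised in 2020 as *Equivalence and invariance of the chi and Hoffman constants of a matrix*.

[16] J. Peña, J. Vera, and L. Zuluaga. New characterizations of Hoffman constants for systems of linear constraints. *Math. Program.*, 187:79–109, 2021.

[17] J. Renegar. Linear programming, complexity theory and elementary functional analysis. *Math. Program.*, 70:279–351, 1995.

[18] M. Todd, L. Tunçel, and Y. Ye. Characterizations, bounds, and probabilistic analysis of two complexity measures for linear programming problems. *Math. Program.*, 90(1):59–69, 2001.

[19] L. Tunçel. On the condition numbers for polyhedra in Karmarkar's form. *Oper. Res. Lett.*, 24(4):149–155, 1999.

[20] S. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.*, 74(1):79–120, 1996.
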